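\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate,cite}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\FP}{\operatorname{FP}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title[Support bifurcations in every dimension]{Support Bifurcations of Competitive Threshold-Linear Networks in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The graph of a competitive threshold-linear network with positive inputs restricts how its fixed points can change as the synaptic weights vary. Curto, Langdon and Morrison found a graph-theoretic criterion for the existence of a support bifurcation on three neurons, and noted that an analogue was needed already for four. We give such a criterion for codimension-one bifurcations in every dimension, separately for non-smooth folds and for persistent bifurcations. Existence is decided by sources and targets. When a bifurcation exists, both types occur, except on an explicit family of configurations. As an application we classify, for all $n$, the graphs on $n$ nodes whose nondegenerate networks all have the same number of fixed points, and in particular the graphs that force a unique fixed point. We also prove that almost every directed graph on $n$ nodes allows $2^{(1+o(1))n^3}$ different sets of fixed point supports, and that no graph allows more than $2^{n^3+2n^2}$.

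\section{Introduction}

A threshold-linear network (TLN) on the neurons $[n]=\{1,\dots,n\}$ is the system
\begin{equation}\label{tln}
\dot x_j=-x_j+\bigg[\sum_{k=1}^n W_{jk}x_k+b_j\bigg]_+,\qquad j\in[n],
\end{equation}
where $[u]_+=\max\{u,0\}$. All networks in this paper are competitive with positive input: $W_{jj}=0$, $W_{jk}<0$ for $j\ne k$, and $b_j>0$. The \textit{support} of a fixed point $x$ is $\{j:x_j>0\}$, and $\FP(W,b)$ is the collection of all such supports. We study how this collection can change when the weights vary within a fixed architecture.

\medskip
\noindent{\it The graph of a TLN}

Following Curto, Langdon and Morrison \cite{CLM}, we say that $(W,b)$ has the loopless directed graph $G$ if, for all $j\neq k$, the number $b_kW_{jk}+b_j$ is positive when $k\to j$ and negative when $k\not\to j$. A node $r\in[n]$ is a \textit{target} of $\sigma\subseteq[n]$ if $k\to r$ for all $k\in\sigma\setminus r$. It is a \textit{source} of $\sigma$ if $k\to r$ for no $k\in\sigma\setminus r$. In both cases $r$ may lie inside or outside $\sigma$. Targets and sources of $[n]$ are called targets and sources of $G$. The \textit{complement} of $G$ is obtained by exchanging edges and non-edges between distinct nodes.

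\medskip
\noindent{\it Regimes and support bifurcations}

Write $W_\sigma$ and $b_\sigma$ for restrictions to $\sigma$. For $i\notin\sigma$, let $s^\sigma_i$ be the determinant of $I-W_{\sigma\cup i}$ with column $i$ replaced by $b_{\sigma\cup i}$. A network is \textit{nondegenerate} if none of the determinants $\det(I-W_\sigma)$ and $s_i^\sigma$ vanishes. A \textit{regime} of $G$ is the collection $\FP(W,b)$ of a nondegenerate network with graph $G$.

\begin{definition}
Consider paths of networks with graph $G$ that are nondegenerate except at one point, where exactly one of these determinants vanishes. The graph $G$ admits a \textit{persistent bifurcation} at $(\sigma,i)$ if along some such path the only change in the regime is $\{\sigma\}\to\{\sigma\cup i\}$. It admits a \textit{fold} at $(\sigma,i)$ if along some such path the only change is $\{\sigma,\sigma\cup i\}\to\emptyset$. The \textit{bifurcation graph} of $G$ has the regimes as vertices and these bifurcations as edges.
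\end{definition}

The bifurcation graphs for $n=3$ were determined in \cite{CLM}. The central result there, \cite[Theorem 5.1]{CLM}, decides from a graph on three nodes whether at least one of the two bifurcations occurs at $(\{j,k\},i)$. Its proof uses three-term Grassmann--Pl\"ucker relations. That paper ends with a fold in a network of size four, whose explanation is left to a four-dimensional version of the theorem.

For general $n$, the closest earlier work is \cite{RM}. It determines the graphs for which the full support is always, never or sometimes present, and the graphs with a single regime, called robust motifs. More recent work, such as \cite{Gen} for TLNs and \cite{CIPZ} for sign patterns of Lotka--Volterra systems, concerns the stability of equilibria. Here, as in \cite{CLM}, stable and unstable fixed points are counted alike.

\medskip
\noindent{\it Classification of support bifurcations for all $n$}

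Within a fixed graph, bifurcations occur only when $|\sigma|\ge2$. Our criterion uses two notions.

\begin{definition}\label{rigid}
Let $|\sigma|\geq2$, $i\notin\sigma$ and $\tau=\sigma\cup i$. The pair $(\sigma,i)$ is \textit{blocked} if $\sigma$ has both a source in $\tau$ and a target in $[n]$. It is \textit{rigid} with \textit{hub} $t\in\tau$ if one of the following holds:
\begin{enumerate}
\item[(R$+$)] $t$ is a target of $\sigma$, every node of $\tau\setminus t$ receives exactly one edge from $\sigma$, and these $|\sigma|$ edges start at distinct nodes;
\item[(R$-$)] condition (R$+$) holds in the complement of $G$.
\end{enumerate}
For a rigid pair put $\Lambda=\sigma$ if $t=i$, and $\Lambda=\{t\}$ otherwise. For every pair put $\Out=\{j\in\sigma: i\to j\text{ in }G\}$.
\end{definition}

Our main result, Theorem \ref{main}, is summarized in the following table. It holds for every directed graph.

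\begin{center}
\medskip
\begin{tabular}{l|c|c}
the pair $(\sigma,i)$ is & persistent & fold\\ \hline
blocked & no & no\\
unblocked and rigid, with $\Out=\Lambda$ & yes & no\\
unblocked and rigid, with $\Out=\sigma\setminus\Lambda$ & no & yes\\
anything else & yes & yes
\end{tabular}
\medskip
\end{center}

The first row follows from the strong domination argument of \cite{RM}. The main work lies in showing that only rigid pairs can force the type. The theorem says which bifurcations appear somewhere in the bifurcation graph. It does not list the regimes at which they appear.

We then prove two results about bifurcation graphs as a whole. Theorem \ref{foldfree} lists all graphs whose regimes have a constant size. It includes an infinite family in which the fixed point of a nondegenerate network is always unique although the number of regimes is unbounded. Theorem \ref{count} shows that the number of regimes, which is at most four for $n=3$ \cite{CLM}, is $2^{(1+o(1))n^3}$ for almost every graph, and that the constant in the exponent is the largest possible.

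Section 2 normalizes the parameters. Section 3 describes the walls between regimes and shows that all bifurcation graphs are connected. Section 4 proves the criterion, and Sections 5 and 6 prove the two global results.

\section{Equilibria and determinants of a threshold-linear network}

In this section we replace $(W,b)$ by a single matrix whose sign pattern is the graph. Put
\[
h_j(x)=-x_j+\sum_kW_{jk}x_k+b_j .
\]
A point $x$ is a fixed point of \eqref{tln} exactly when $x_j\ge0$, $h_j(x)\le0$ and $x_jh_j(x)=0$ for all $j$. Define
\[
A_{jj}=0,\qquad A_{jk}=1+W_{jk}b_k/b_j\quad(j\neq k).
\]
Let $Q(G)$ be the open convex cone of zero-diagonal matrices with $A_{jk}>0$ for $k\to j$ and $A_{jk}<0$ for $k\not\to j$, $k\neq j$. For each fixed $b$, the networks with graph $G$ correspond bijectively to the matrices in $Q(G)$ with all entries less than $1$.

Write $\one$ and $J$ for the all-ones vector and matrix. The matrix $I-W$ is conjugate to $J-A$ by $\operatorname{diag}(b)$. In the coordinates $y_k=x_k/b_k$ we have
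\begin{equation}\label{hy}
h_j(x)/b_j=1-\one^Ty+(Ay)_j .
\end{equation}
Call a nonzero vector $p\ge0$ an \textit{equilibrium} of $A$ with \textit{value} $v$ if $(Ap)_j\le v$ for all $j$, with equality on the support of $p$. Up to scale these are the symmetric Nash equilibria of the game $A$. The next lemma is a version of the standard passage between competitive systems and games (see \cite{HS}).

\begin{lemma}\label{game}
The fixed points of $(W,b)$ correspond, with the same supports, to the equilibria of $A$ up to positive scaling. Under this correspondence $h_j(x)$ has the sign of $(Ap)_j-v$.
\end{lemma}

\begin{proof}
A fixed point is nonzero because $b>0$, and by \eqref{hy} the vector $y$ is an equilibrium with value $\one^Ty-1$. Conversely, an equilibrium satisfies $v<\one^Tp$, since all entries of $A$ are less than $1$. For $y=p/(\one^Tp-v)$ the right side of \eqref{hy} equals $((Ap)_j-v)/(\one^Tp-v)$.
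\end{proof}

Multiplying $A$ by a positive constant does not change its equilibria. We may therefore work in all of $Q(G)$ and scale down at the end. In particular, everything we construct can be realized with any prescribed positive input $b$.

For $i\notin\sigma$ define
\[
d_\sigma=\det(J-A_\sigma)=\det(I-W_\sigma),\qquad D_{\sigma,i}=\det\big(A_{ik}-A_{jk}\big)_{j,k\in\sigma},
\]
with $D_{\emptyset,i}=1$. The quotient $s_i^\sigma/b_i$ is the determinant of $J-A_{\sigma\cup i}$ with column $i$ replaced by $\one$. Subtracting row $i$ from the other rows gives $s^\sigma_i=b_iD_{\sigma,i}$.

When $d_\sigma\neq0$, let $x^\sigma$ be the point with $h_j=0$ for $j\in\sigma$ and $x_k=0$ for $k\notin\sigma$. Cramer's rule gives \cite[(2.9) and (2.15)]{CGM}
\begin{equation}\label{cramer}
x_i^{\sigma\cup i}=\frac{b_iD_{\sigma,i}}{d_{\sigma\cup i}},\qquad h_i(x^\sigma)=\frac{b_iD_{\sigma,i}}{d_\sigma}.
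\end{equation}
We use two known facts about nondegenerate networks.

\smallskip
\noindent\textit{Sign conditions} \cite[Theorem 2.12]{CGM}. A nonempty set $\sigma$ is a support if and only if the numbers $D_{\sigma\setminus j,j}$ for $j\in\sigma$ and $-D_{\sigma,k}$ for $k\notin\sigma$ all have the same sign.

\smallskip
\noindent\textit{Parity} \cite[Theorem 2.6]{CGM}. The number of fixed points is odd.

\section{Walls and support bifurcations}

In this section we reduce the existence of a bifurcation to a condition on a single network. Along the way we extend the connectedness of bifurcation graphs, proved in \cite[Section 4]{CLM} for $n=3$. We use the standard fact that the common real zeros of two coprime polynomials have codimension at least two, and so are avoided by a generic segment.

\begin{lemma}\label{irred}
For $\sigma\ne\emptyset$, the determinant $D_{\sigma,i}$ is an irreducible polynomial in the off-diagonal entries of $A$. It divides no other $D_{\rho,j}$ and no $d_\rho$.
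\end{lemma}

\begin{proof}
The linear forms $A_{ik}-A_{jk}$ with $j,k\in\sigma$ are linearly independent. So $D_{\sigma,i}$ is the generic determinant in suitable linear coordinates, and it is irreducible. The column indices of the variables it involves make up $\sigma$, and $i$ is their only row index outside $\sigma$. Hence different pairs give non-proportional polynomials.

Fix $k\in\sigma$, and let $A$ have column $k$ equal to zero and all other off-diagonal entries equal to $1$. Then $D_{\sigma,i}=0$, while every principal minor of $J-A$ equals $1$. So $D_{\sigma,i}$ divides no $d_\rho$.
\end{proof}

\begin{definition}
Let $i\notin\sigma$ and $\tau=\sigma\cup i$. A network is a \textit{$(\sigma,i)$-collision} if $d_\sigma d_\tau\neq0$ and
\[
x_j^\sigma>0\ \ (j\in\sigma),\qquad h_i(x^\sigma)=0,\qquad h_k(x^\sigma)<0\ \ (k\notin\tau).
\]
We write $\kappa=d_\tau/d_\sigma$.
\end{definition}

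That the sign of such a ratio separates persistence from folds is classical in piecewise-smooth dynamics \cite{dB}. Here we also need the remaining supports to stay unchanged.

\begin{lemma}\label{wall}
A graph $G$ admits a persistent bifurcation (respectively a fold) at $(\sigma,i)$ if and only if some network with graph $G$ is a $(\sigma,i)$-collision with $\kappa>0$ (respectively $\kappa<0$). Moreover, the bifurcation graph of $G$ is connected.
\end{lemma}

\begin{proof}
By the sign conditions, the regime depends only on the signs of the determinants $D$, and $D_{\sigma,i}$ affects only the supports $\sigma$ and $\tau$. At a collision we have $x^\tau=x^\sigma$. By \eqref{cramer}, nearby nondegenerate networks therefore satisfy
\begin{equation}\label{local}
\sigma\in\FP\iff h_i(x^\sigma)<0,\qquad \tau\in\FP\iff\kappa\, h_i(x^\sigma)>0 .
\end{equation}

Suppose a collision exists, and fix $k\in\sigma$. The derivative of $h_i(x^\sigma)$ with respect to $W_{ik}$ is $x_k^\sigma>0$. So $\{D_{\sigma,i}=0\}$ is locally a smooth hypersurface consisting of collisions. By Lemma \ref{irred} we may move slightly within it so that no other determinant vanishes. Increasing $W_{ik}$ through this point gives the required bifurcation by \eqref{local}.

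Conversely, suppose the regime changes across a point where exactly one determinant vanishes. That determinant is some $D_{\sigma,i}$, and $\sigma$ or $\tau$ is a support on one side. At the point itself $x^\tau=x^\sigma$, so the inequalities defining a collision hold weakly by continuity. They are strict by \eqref{cramer}, since the other determinants are nonzero. By \eqref{local}, the change is a persistent bifurcation if $\kappa>0$ and a fold if $\kappa<0$, traversed in one direction or the other.

Finally, for fixed $b$ the networks with graph $G$ form an open convex set. Representatives of any two regimes can be joined by a generic segment. It contains finitely many degenerate points, and by Lemma \ref{irred} no determinant $D$ vanishes on it together with another determinant. Every change of regime along it is thus of the kind just described.
\end{proof}

Since $D_{\emptyset,i}=1$ and $D_{\{k\},i}=A_{ik}$ do not vanish on $Q(G)$, bifurcations require $|\sigma|\geq2$.

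\section{Support bifurcations in dimension $n$}

In this section we prove the criterion. Fix $\sigma$ with $m=|\sigma|\ge2$, a node $i\notin\sigma$, and $\tau=\sigma\cup i$. For $r\in[n]$ let $a_r=(A_{rk})_{k\in\sigma}$, viewed as a row vector. By Lemma \ref{game}, at a collision there are a positive vector $p\in\R^\sigma$ and a number $v$ with
\begin{equation}\label{tie}
a_rp=v\quad(r\in\tau),\qquad a_rp<v\quad(r\notin\tau).
\end{equation}
Conversely, \eqref{tie} gives a collision when $d_\sigma d_\tau\ne0$. If $A_\sigma$ is invertible, define $\lambda\in\R^\sigma$ by
\[
a_i=\sum_{j\in\sigma}\lambda_ja_j .
\]
We first express the type of a collision through $\lambda$ and the weights leaving $i$.

\begin{lemma}\label{kappa}
Let $A\in Q(G)$ have entries less than $1$, and suppose that \eqref{tie} holds with $p>0$ and $v\ne0$. Then $d_\sigma\neq0$ if and only if $A_\sigma$ is invertible, and in that case
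\[
\kappa=\sum_{j\in\sigma}\lambda_jA_{ji}.
\]
\end{lemma}

\begin{proof}
From $A_\sigma p=v\one$ we get $J-A_\sigma=-A_\sigma(I-p\one^T/v)$. The last factor is invertible because $v<\one^Tp$, which proves the first claim.

Multiplying the equation for $\lambda$ by $p$ gives $\sum_j\lambda_j=1$. Hence $\one^T-a_i=\sum_j\lambda_j(\one^T-a_j)$. Subtract this combination of rows from row $i$ of $J-A_\tau$. Only the diagonal entry of that row remains, and it equals $1-\sum_j\lambda_j(1-A_{ji})=\sum_j\lambda_jA_{ji}$.
\end{proof}

Call the sign $\epsilon=+1$ \textit{available} if $\sigma$ has no source in $\tau$. Call $\epsilon=-1$ \textit{available} if $\sigma$ has no target in $[n]$. The pair $(\sigma,i)$ is unblocked exactly when some sign is available.

For an available $\epsilon$, let $U^\epsilon$ be the set of $\tau\times\sigma$ matrices $(a_r)_{r\in\tau}$ that have the sign pattern prescribed by $G$ and whose row sums all have sign $\epsilon$. Each row contains an entry of sign $\epsilon$, so $U^\epsilon$ is nonempty. It is convex, and open in the space of matrices with $a_{jj}=0$ for $j\in\sigma$.

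Let $M_r$ be the maximal minor obtained by deleting row $r$. It is a nonzero polynomial, since $m\geq2$ and each row and column has at most one prescribed zero. By Cramer's rule
\begin{equation}\label{minors}
\lambda_j=\pm M_j/M_i,
\end{equation}
where the sign depends only on $j$.

\begin{lemma}\label{realize}
Let $\epsilon$ be available. Suppose that some matrix in $U^\epsilon$ has $A_\sigma$ invertible and $\lambda_j\neq0$. Put $\eta=\sgn\lambda_j$ if $i\to j$, and $\eta=-\sgn\lambda_j$ otherwise. Then there is a $(\sigma,i)$-collision with graph $G$ and $\sgn\kappa=\eta$.
\end{lemma}

\begin{proof}
Scale the rows by positive constants so that every row sum equals $\epsilon$. This preserves the signs of $\lambda$. For $r\notin\tau$ choose $a_r$ with the prescribed signs and with sum less than $\epsilon$. If $\epsilon=+1$, small entries suffice. If $\epsilon=-1$, then $r$ is not a target of $\sigma$, and we make one negative entry large. Now \eqref{tie} holds with $p=\one$ and $v=\epsilon$.

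Complete $A$ to a matrix in $Q(G)$, taking $|A_{ji}|$ so large that $\sum_k\lambda_kA_{ki}$ has sign $\eta$. Scale $A$ down until its entries are less than $1$, and apply Lemma \ref{kappa}.
\end{proof}

It remains to decide when the graph determines the signs of $\lambda$. We show that this happens exactly for rigid pairs.

\begin{lemma}\label{mmatrix}
Let $(\sigma,i)$ be rigid, let the rows $(a_r)_{r\in\tau}$ have the signs prescribed by $G$, and let $A_\sigma$ be invertible. Suppose that for some $p>0$ the numbers $a_rp$, $r\in\tau$, are all positive in case {\rm(R$+$)}, or all negative in case {\rm(R$-$)}. Then $\lambda_j\ge0$ for $j\in\Lambda$ and $\lambda_j\le0$ for $j\in\sigma\setminus\Lambda$.
\end{lemma}

\begin{proof}
Negating all rows preserves $\lambda$, so we may assume (R$+$). Each row $a_r$ with $r\ne t$ has exactly one positive entry, and these entries lie in distinct columns. Arrange these rows into a square matrix $C$ with positive diagonal. Its other entries are nonpositive and $Cp>0$. So $C$ is a nonsingular M-matrix, and $C^{-1}\geq0$ entrywise \cite[Chapter 6]{BP}. As $a_t\ge0$, we obtain
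\[
a_t=\sum_{r\in\tau\setminus t}\mu_ra_r,\qquad\mu_r\ge0 .
\]
If $t=i$ then $\lambda=\mu$. Otherwise $\mu_i>0$, because the rows indexed by $\sigma$ are independent. Then $\lambda_t=1/\mu_i$ and $\lambda_j=-\mu_j/\mu_i$ for $j\in\sigma\setminus t$.
\end{proof}

For the converse, suppose that $+1$ is available. Adjoin a column $\infty$ with entries $a_{r\infty}=-\sum_{k\in\sigma}a_{rk}$, and put $\Omega=\sigma\cup\{\infty\}$. On $U^{+1}$, row $r\in\tau$ is positive on $P_r$ and negative on $N_r$, where
\[
P_r=\{k\in\sigma:k\to r\},\qquad N_r=\Omega\setminus(P_r\cup r).
\]
Both sets are nonempty, and $\infty\in N_r$. A linear order on $\Omega$ \textit{sorts} row $r$ if one of $P_r$ and $N_r$ entirely precedes the other.

\begin{lemma}\label{order}
If $+1$ is available and {\rm(R$+$)} holds for no hub, then some linear order on $\Omega$ sorts at most one of the rows $r\in\tau$.
\end{lemma}

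\begin{proof}
Suppose first that $\sigma=\{j,k\}$. Availability gives $j\leftrightarrow k$ and, say, $k\to i$. Then (R$+$) holds, with hub $i$ if $j\to i$ and with hub $j$ otherwise. Hence $m\geq3$.

Say that row $r$ \textit{isolates} $c\in\Omega$ if $P_r=\{c\}$ or $N_r=\{c\}$. Every row has at least three nonzero entries, so it isolates at most one column. There are $m+1$ rows and $m+1$ columns. If every column were isolated, isolation would be a bijection between them. The row isolating $\infty$ would be a target of $\sigma$, and the other sets $P_r$ would be distinct singletons. This is (R$+$). So some column $c$ is isolated by no row.

Place $c$ first and order $\Omega\setminus c$ uniformly at random. For a row $r\neq c$, the sets $P_r\setminus c$ and $N_r\setminus c$ are nonempty. Together they have $q$ elements, where $q=m-1$ for $r\in\sigma$ and $q=m$ for $r=i$. The row is sorted only if the part containing $c$ comes first. This has probability $1/\binom{q}{l}\le1/q$, where $l=|P_r\setminus c|$. If $c\in\sigma$, then row $c$ is sorted with probability $2/\binom{m}{|P_c|}\le2/m$. The expected number of sorted rows is therefore at most
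\[
\frac m{m-1}+\frac1m\quad\text{if }c=\infty,\qquad\qquad 1+\frac3m\quad\text{if }c\in\sigma .
\]
This is less than $2$, and the lemma follows, unless $m=3$ and $c\in\sigma$.

In that case row $c$ has three nonzero entries, so it isolates a column $c'$. Place $c$ first, followed by either of the two orders of $\Omega\setminus c$ with $c'$ in the middle. Neither choice sorts row $c$. The two orders of $\Omega\setminus c$ are reverses of each other, so each of the other three rows is sorted by at most one choice. Hence one choice sorts at most one row.
\end{proof}

\begin{lemma}\label{flex}
If $\epsilon$ is available and $(\sigma,i)$ is not rigid, then some $\lambda_j$ takes both signs on the part of $U^\epsilon$ where $A_\sigma$ is invertible.
\end{lemma}

\begin{proof}
By passing to the complement and negating all rows if necessary, we may assume $\epsilon=+1$. Take the order from Lemma \ref{order}, and let $z\in\R^\Omega$ be strictly increasing along it, with $z_\infty=0$. Write $e_k$ for the standard basis vectors of $\R^\Omega$.

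If row $r$ is not sorted, the differences $z_k-z_l$ with $(k,l)\in P_r\times N_r$ take both signs. So some combination of all the vectors $e_k-e_l$, $(k,l)\in P_r\times N_r$, with strictly positive coefficients is orthogonal to $z$. Its restriction to $\sigma$ has the prescribed signs and a positive sum, and is orthogonal to the nonzero vector $z_\sigma$. We can choose $m$ of the rows in this way. Hence some minor $M_r$ vanishes at a point of $U^{+1}$.

The polynomial $M_r$ has degree at most one in each variable. Let $f$ be a real irreducible factor of it that vanishes at this point. Then $f$ also has degree at most one in each variable, and $f^2$ does not divide $M_r$. In particular $f$ is harmonic and nonconstant, so it takes both signs on $U^{+1}$. It involves a variable from some row $s\neq r$. Since $M_s$ is nonzero and does not involve row $s$, it is not divisible by $f$.

Thus $M_rM_s=fg$ with $f$ and $g$ coprime. A generic segment in $U^{+1}$ from $\{f>0\}$ to $\{f<0\}$ has a point where $f$ changes sign and $g\ne0$. So $M_rM_s$ takes both signs on $U^{+1}$, and by openness it does so at points where all the minors are nonzero. By \eqref{minors}, the sign vectors of $\lambda$ at these two points differ.
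\end{proof}

These lemmas combine to give the criterion.

\begin{theorem}\label{main}
Let $G$ be a directed graph on $[n]$, let $|\sigma|\ge2$ and let $i\notin\sigma$. If $(\sigma,i)$ is blocked, then $G$ admits no bifurcation at $(\sigma,i)$. If $(\sigma,i)$ is not blocked, then:
\begin{enumerate}
\item $G$ admits the fold $\{\sigma,\sigma\cup i\}\to\emptyset$ if and only if the pair is not rigid with $\Out=\Lambda$;
\item $G$ admits the persistent bifurcation $\{\sigma\}\to\{\sigma\cup i\}$ if and only if the pair is not rigid with $\Out=\sigma\setminus\Lambda$.
\end{enumerate}
In particular, every unblocked pair admits at least one of the two.
\end{theorem}

\begin{proof}
By Lemma \ref{wall} it suffices to find the possible signs of $\kappa$ at collisions. In \eqref{tie}, a source of $\sigma$ in $\tau$ forces $v<0$, and a target of $\sigma$ in $[n]$ forces $v>0$. So a blocked pair has no collision.

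Suppose the pair is unblocked, and let $\epsilon$ be available. If the pair is not rigid, Lemmas \ref{flex} and \ref{realize} give collisions with both signs of $\kappa$.

Suppose it is rigid. Then $\epsilon=+1$ in case (R$+$) and $\epsilon=-1$ in case (R$-$). Take a matrix in $U^\epsilon$ with all maximal minors nonzero. By Lemma \ref{mmatrix}, $\lambda$ is positive on $\Lambda$ and negative on $\sigma\setminus\Lambda$. Lemma \ref{realize} now gives a collision with $\kappa<0$ if $\Out\ne\Lambda$, and one with $\kappa>0$ if $\Out\neq\sigma\setminus\Lambda$.

Conversely, at any collision of a rigid pair the value $v=a_tp$ has sign $\epsilon$. So Lemmas \ref{kappa} and \ref{mmatrix} apply. Every term of $\kappa=\sum_j\lambda_jA_{ji}$ is nonnegative if $\Out=\Lambda$, and nonpositive if $\Out=\sigma\setminus\Lambda$.
\end{proof}

The proof also identifies the synapses to modulate. The wall is crossed by varying a single weight from $\sigma$ to $i$, and the type is selected by the weights from $i$ to $\sigma$.

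\begin{example}
Let $n=3$ and $\sigma=\{j,k\}$. If exactly one edge joins $j$ and $k$, the pair $(\sigma,i)$ is blocked. If $j\leftrightarrow k$, it is unblocked exactly when $j\to i$ or $k\to i$. If no edge joins them, it is unblocked exactly when $j\not\to i$ or $k\not\to i$. In the language of \cite{CLM}, the last two conditions say that $j$ or $k$ is non-separating. This recovers \cite[Theorem 5.1]{CLM}.
\end{example}

\begin{example}
The network of size four at the end of \cite{CLM} has the edges
\[
1\to2,\quad1\to3,\quad1\leftrightarrow4,\quad2\to3,\quad2\leftrightarrow4,\quad3\to4 .
\]
The set $\sigma=\{1,2,4\}$ has no source, so $(\sigma,3)$ is unblocked and (R$-$) fails. Node $3$ receives edges from exactly two of the three nodes of $\sigma$, so (R$+$) fails too. Theorem \ref{main} therefore predicts the fold $\{124,1234\}\to\emptyset$ observed there. It also shows that other weights with the same graph give $\{124\}\to\{1234\}$. The pair $(\{1,4\},3)$, on the other hand, is unblocked and rigid with hub $4$ and $\Out=\{4\}$. So $\{14\}\to\{134\}$ occurs, and the corresponding fold does not.
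\end{example}

\section{Bifurcation graphs without folds}

In this section we use Theorem \ref{main} to find all graphs that determine the number of fixed points. Since bifurcation graphs are connected, all regimes of $G$ have the same size if and only if $G$ admits no fold.

We use two immediate consequences of Lemma \ref{game}, both known from \cite{RM}. A singleton is a support exactly when it is a sink. A set $\sigma$ with $|\sigma|\ge2$ is not a support if it has a source in $\sigma$ and a target in $[n]$. We also need the following form of \cite[Theorem 1.8]{RM}.

\begin{lemma}\label{collapse}
If $n\ge2$ and $G$ has a source $s$ and a target $t$, then $G$ and $G-s$ have the same regimes.
\end{lemma}

\begin{proof}
We have $s\neq t$, and row $t$ of $A$ strictly exceeds row $s$ in every entry. So $(Ap)_s<(Ap)_t$ for every nonzero $p\ge0$. The equilibria of $A$ are therefore those of $A_{[n]\setminus s}$, extended by zero.
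\end{proof}

\begin{definition}
The \textit{feedback chain} $F_m$ is the graph on $[m]$ with edges $j\to j+1$ for $1\le j<m$ and $j\to1$ for $2\le j\le m$.
\end{definition}

Thus $F_1$ is a single node and $F_2$ is the $2$-clique. By a clique we mean a graph with all edges present in both directions.

\begin{lemma}\label{chain}
For $m\ge2$, the bifurcation graph of $F_m$ is the path through the regimes $\{[2]\},\{[3]\},\dots,\{[m]\}$.
\end{lemma}

\begin{proof}
There are no sinks, node $1$ is a target of every set, and each $j\geq2$ receives an edge only from $j-1$. So the only possible supports are the sets $[k]$ with $k\geq2$, and the unblocked pairs are $([k],k+1)$ with $2\le k<m$. Each of these pairs is rigid with hub $1$ and $\Out=\{1\}$. By Theorem \ref{main} it admits a persistent bifurcation and no fold.

It remains to find one regime of size one. This is clear for $m=2$. For $m\ge3$ choose $A_{12}>A_{32}$. Then row $1$ strictly exceeds row $3$ in every entry, so no support contains $3$. By parity the regime is $\{[2]\}$.
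\end{proof}

\begin{theorem}\label{foldfree}
All nondegenerate networks with graph $G$ have the same number of fixed points if and only if, up to isomorphism, one of the following holds.
\begin{enumerate}[\rm(a)]
\item $G$ has a target and can be reduced to a feedback chain or the $3$-clique by successively deleting zero or more sources.
\item $G$ is the directed $3$-cycle, or the directed $3$-cycle together with a source pointing to all three of its nodes.
\item $G$ is a pair of isolated nodes, the graph $j\leftarrow i\to k$, or a $2$-clique together with an isolated node.
\end{enumerate}
The number of fixed points is one in cases {\rm(a)} and {\rm(b)}, and three in case {\rm(c)}.
\end{theorem}

\begin{proof}
Call a pair \textit{tame} if it is rigid with $\Out=\Lambda$. By Theorem \ref{main}, $G$ has no fold if and only if every unblocked pair is tame.

\smallskip
\noindent\textit{The listed graphs.} For (a), Lemmas \ref{collapse} and \ref{chain} leave only the $3$-clique. Its pairs are tame, and near $A=J-I$ no proper subset is a support. In (b) there are no sinks, and only the cycle and the full node set can be supports. Parity then gives exactly one fixed point. The first two graphs in (c) have two sinks and at most four possible supports, so parity gives three.

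Now let $i\leftrightarrow j$ with $k$ isolated. The pair $(\{i,j\},k)$ is blocked. The pair $(\{j,k\},i)$ satisfies (R$-$) with hub $j$ and is tame, and symmetrically so is $(\{i,k\},j)$. When all off-diagonal entries of $A$ are near $\pm1$, the proper subsets that are supports are $\{k\}$ and $\{i,j\}$. So this graph always has three fixed points.

\smallskip
\noindent\textit{Completeness.} Let $G$ have no fold. We use induction on $n$, the cases $n\le2$ being immediate. If $G$ has a source $s$ and a target, then $G-s$ has a target and, by Lemma \ref{collapse}, no fold. The graphs in (b) and (c) have no target, so $G-s$ satisfies (a), and hence so does $G$. Assume from now on that $G$ does not have both a source and a target.

Let $n=3$. Suppose that $j\leftrightarrow k\to i$ for some labelling. Then $(\{j,k\},i)$ is unblocked, hence tame. This makes $G$ the $3$-clique if $j\to i$, and $F_3$ otherwise. So assume that no edge leaves a $2$-clique.

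Suppose next that no edge joins $j$ and $k$. If both pointed to $i$, then $i$ would be a target of $G$. Neither $j$ nor $k$ could then be a source, giving $j\leftrightarrow i\leftrightarrow k$, which we have excluded. So $(\{j,k\},i)$ is unblocked, hence tame, and $G$ is one of the three-node graphs in (c).

Otherwise every two nodes are joined. A $2$-clique would consist of targets and leave the third node a source. So $G$ is a tournament, and it must be the $3$-cycle.

Let $n\geq4$, and put $\sigma_i=[n]\setminus i$. A source of $\sigma_i$ has in-degree at most $1$, and a target of $\sigma_i$ has in-degree at least $n-2$. We claim that some pair $(\sigma_i,i)$ is unblocked. This claim is invariant under complementation, so to prove it we may assume that $G$ has no target. If all these pairs were blocked, then for each $i$ some node would receive edges from all other nodes except $i$. These $n$ nodes are distinct, so all in-degrees would equal $n-2\ge2$. Then no $\sigma_i$ would have a source, a contradiction.

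Hence some $(\sigma_i,i)$ is tame. Tameness determines the in-degrees of $G$ as follows.
\begin{center}
\smallskip
\begin{tabular}{c|l|c|c|c}
case & condition & node $i$ & hub $t\neq i$ & other nodes\\ \hline
1 & (R$+$), $t=i$ & $n-1$ & & $2$\\
2 & (R$+$), $t\ne i$ & $1$ & $n-1$ & $1$\\
3 & (R$-$), $t=i$ & $0$ & & $n-2$\\
4 & (R$-$), $t\ne i$ & $n-2$ & $1$ & $n-3$
\end{tabular}
\smallskip
\end{center}

In case 1 take $j\ne i$. All in-degrees are at least $2$, so $(\sigma_j,j)$ is unblocked, hence tame, and it must also be in case 1. But $j$ has in-degree $2<n-1$, a contradiction.

In case 2 every other node points to $t$. The edges not ending at $t$ have each node except $t$ once as a head, and each node except $i$ once as a tail. They therefore form a path from $t$ to $i$ together with disjoint cycles. If $C$ were the node set of such a cycle, the pair $(C,t)$ would be unblocked and rigid with $\Lambda=C$ and $\Out=\emptyset$. It would then admit a fold. So there are no cycles, and $G$ is $F_n$.

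In case 3 with $n=4$, the graph is the second one in (b). For $n\ge5$ take $j\ne i$ and $\sigma=\sigma_i\setminus j$. Every node of $\sigma_i$ receives $n-3\ge2$ edges from $\sigma_i$, so $\sigma$ has no source in $\sigma\cup j$. Thus $(\sigma,j)$ is unblocked and (R$-$) fails. Node $j$ receives edges from $n-3$ of the $n-2$ nodes of $\sigma$, so (R$+$) fails too. This gives a fold, a contradiction.

In case 4 take $j$ with $j\to i$. Only $i$ has in-degree at least $n-2$, and it is not a target of $\sigma_j$. So $(\sigma_j,j)$ is unblocked, hence tame. No node has in-degree $n-1$, which excludes cases 1 and 2 for this pair. The in-degree of $j$ is $1$ or $n-3$, which excludes cases 3 and 4. This contradiction completes the proof.
\end{proof}

\begin{remark}
The listed graphs with no unblocked pair are the $3$-cycle, the pair of isolated nodes, and the graphs in (a) that reduce to $F_1$ or $F_2$. These are exactly the robust motifs found in \cite[Theorem 1.6]{RM}.
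\end{remark}

\section{The size of a bifurcation graph}

In this section we estimate the number $R(G)$ of regimes of $G$. The upper bound uses Warren's theorem in the same way as Foniok, G\"artner, Klaus and Sprecher \cite{FGKS}, who showed that P-matrix linear complementarity problems induce $2^{\Theta(n^3)}$ orientations of the $n$-cube. For the lower bound we store a Boolean threshold function at almost every neuron, and use a few further neurons as an address that selects one of them. A similar multiplexing idea is used for feedforward networks by Baldi and Vershynin \cite{BVcap}.

Let $T(d)$ be the number of functions $S\mapsto\sgn(\theta+\sum_{s\in S}\omega_s)$ on the subsets of a $d$-element set, where the sum inside the sign never vanishes. Zuev's theorem \cite{Zuev} (see \cite[(1.1)]{BV}) gives
\begin{equation}\label{zuev}
\log_2T(d)\ge\big(1-O(1/\log d)\big)d^2 .
\end{equation}
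Complementing a Boolean variable reverses the sign of its weight. So at least $T(d)/2^d$ of these functions can be represented with any prescribed weak signs for the weights $\omega_s$.

A \textit{star} in $G$ consists of a center joined in both directions to a set of leaves, with no edges among the leaves.

\begin{lemma}\label{store}
Suppose that $G$ contains $2$-cliques $\{g_\alpha,g'_\alpha\}$, $\alpha\in[L]$, and a family of stars, all pairwise disjoint. Mark one leaf in each star, let $X$ be the set of all unmarked leaves, and let $N=|X|\geq2$. For $r\in X$ put $c_r=\{\alpha:g_\alpha\to r\}$. If $c_r\not\subseteq c_s$ for all distinct $r,s\in X$, then
\[
R(G)\ge\big(T(N-1)/2^{N-1}\big)^N .
\]
\end{lemma}

\begin{proof}
We first define a matrix $A^0$ in the closure of $Q(G)$. Its nonzero entries are the following.
\begin{itemize}
\item For each $\alpha$, put $A^0_{g_\alpha g'_\alpha}=A^0_{g'_\alpha g_\alpha}=1$.
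\item In a star with center $u$, marked leaf $w$ and set of unmarked leaves $Y$, put $A^0_{uw}=1$. For each $r\in Y\cup w$, put $A^0_{ru}=1$ and $A^0_{rs}=-1$ for $s\in Y\setminus r$.
\item For $r\in X$ and $\alpha\notin c_r$, put $A^0_{rg_\alpha}=-1$.
\end{itemize}

For $r\in X$ and $S\subseteq X\setminus r$, let $\rho=\rho(r,S)$ consist of $S$, all centers, all marked leaves, and the $2$-cliques with $\alpha\in c_r$. Put $\delta_{rs}=|c_r\setminus c_s|$, so that $\delta_{rr}=0$ and $\delta_{rs}\ge1$ for $s\ne r$. Consider the equations $(A^0p)_j=1$, $j\in\rho$, for a vector $p$ vanishing outside $\rho$. The rows of the $2$-cliques and centers give $p=1$ on the chosen $2$-cliques and on the marked leaves. In each star, the row of the marked leaf gives $p_u=1+\sum_{s\in Y}p_s$. Consequently
\[
(A^0p)_s=1+p_s-\delta_{rs}\qquad(s\in X),
\]
and the remaining equations say that $p_s=\delta_{rs}$ for $s\in S$. The solution is unique and positive on $\rho$, so $A^0_\rho$ is invertible. Also $(A^0p)_j\le0$ for all $j\notin\rho\cup r$, while $(A^0p)_r=1$.

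For each $r\in X$ choose a threshold function
\[
f_r(S)=\sgn\Big(\theta_r+\sum_{s\in S}\omega_{rs}\Big),\qquad S\subseteq X\setminus r,
\]
with $\omega_{rs}\geq0$ if $s\to r$ and $\omega_{rs}\le0$ otherwise. Let $w(r)$ be the marked leaf in the star of $r$. Define a matrix $E$ by $E_{rs}=\omega_{rs}/\delta_{rs}$ for distinct $r,s\in X$. If $\theta_r<0$, put $E_{r\,w(r)}=\theta_r$. If $\theta_r>0$, put $E_{rg_\alpha}=\theta_r$ for one $\alpha$ in the nonempty set $c_r$. All other entries are zero. Then $E$ lies in the closure of $Q(G)$. Fix $A^1\in Q(G)$ and, for small $\varepsilon>0$, put
\[
A=A^0+\varepsilon E+\varepsilon^2A^1\in Q(G).
\]

For $\rho=\rho(r,S)$, let $p^\varepsilon$ be $A_\rho^{-1}\one$ extended by zero. Then $p^\varepsilon=p+O(\varepsilon)$. So $p^\varepsilon$ is positive on $\rho$, and $(Ap^\varepsilon)_j<1$ for $j\notin\rho\cup r$. Rows $r$ and $w(r)$ of $A^0$ agree on $\rho$, and row $w(r)$ of $E$ is zero. Hence
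\[
(Ap^\varepsilon)_r-1=(Ap^\varepsilon)_r-(Ap^\varepsilon)_{w(r)}=\varepsilon\Big(\theta_r+\sum_{s\in S}\omega_{rs}\Big)+O(\varepsilon^2).
\]
Any equilibrium with support $\rho$ is a positive multiple of $p^\varepsilon$. For small $\varepsilon$ we conclude, for all $r$ and $S$ simultaneously, that $\rho(r,S)$ is a support if and only if $f_r(S)=-1$.

All the inequalities involved are strict. The conclusion therefore survives scaling $A$ down and perturbing it to a nondegenerate network. The regime of that network determines every $f_r$, so different choices of $(f_r)_{r\in X}$ give different regimes.
\end{proof}

\begin{theorem}\label{count}
Every directed graph $G$ on $n$ nodes satisfies $\log_2R(G)\le n^3+2n^2$. There is an absolute constant $C$ such that a uniformly random directed graph $G$ on $[n]$ satisfies
\[
\log_2R(G)\ge\Big(1-\frac C{\log n}\Big)n^3
\]
with probability tending to $1$ as $n\to\infty$.
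\end{theorem}

\begin{proof}
Warren's theorem \cite{Warren} states that $\ell\ge k$ real polynomials of degree at most $d$ in $k$ variables have at most $(4ed\ell/k)^k$ sign vectors without zeros. A regime is determined by the signs of the $n2^{n-1}$ polynomials $D_{\sigma,i}$. These have degree at most $n-1$ in $n(n-1)$ variables. For $n\geq2$ this gives
\[
R(G)\le(2e\cdot2^n)^{n(n-1)}\le2^{n^3+2n^2},
\]
and the case $n=1$ is trivial.

For the lower bound, each edge is present independently with probability $1/2$. Let $L=\lceil5\log_2n\rceil$ and $g_\alpha=\alpha$ for $\alpha\in[L]$. The probability that $c_r\subseteq c_s$ for some distinct $r,s>L$ is at most $n^2(3/4)^L=o(1)$. With probability $1-o(1)$, each $g_\alpha$ also forms a $2$-clique with at least $L$ nodes outside $[L]$. We can then choose distinct partners $g'_\alpha$.

Separately, we pack the nodes outside $[L]$ with stars on $q=\lfloor\frac14\log_2n\rfloor$ nodes. While at least $n/\log_2n$ nodes are unused, split them into $q$ nearly equal groups. Take a center from the first group. From each later group in turn take a leaf, examining only the pairs between that group and the nodes already chosen for the current star. These pairs have not been examined before, since every pair examined for an earlier star contains a node of that star. So each candidate is suitable independently with probability at least $4^{-q}\ge n^{-1/2}$. The probability that any step fails is at most
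\[
n\exp\Big(-n^{-1/2}\big\lfloor n/(q\log_2n)\big\rfloor\Big)=o(1).
\]

Discard the at most $L$ stars that contain some $g'_\alpha$. With probability $1-o(1)$, Lemma \ref{store} now applies with
\[
N\ge\Big(1-\frac2q\Big)\Big(n-L-\frac n{\log_2n}-Lq\Big)=n-O(n/\log n).
\]
By \eqref{zuev} we obtain $\log_2R(G)\ge N\big(\log_2T(N-1)-N\big)\geq(1-O(1/\log n))\,n^3$.
\end{proof}

\begin{remark}
There are only $2^{n(n-1)}$ directed graphs on $[n]$. So the total number of collections $\FP(W,b)$, over all nondegenerate competitive networks on $n$ neurons with positive input, is also $2^{(1+o(1))n^3}$. To leading order in the exponent, a single typical architecture allows as many regimes as all architectures together.
\end{remark}

\end{document}
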